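# A Short Proof of the Margin Bound for Ordinal Regression Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal (2008) bounded the absolute error of an ordinal regression algorithm by its empirical margin error plus a covering number term, using a reduction to binary classification. We give a short proof from first principles. On a double sample, the gap between test error and training margin error is at most an average of random walk maxima, so one exponential moment controls all the thresholds together. The proof needs no binary margin theorem, no discretization of the thresholds, and no union bound over them. It keeps the original constant and covering radius, and it removes the assumption that the thresholds are bounded.

## 1 Introduction

Many algorithms for ordinal regression predict one of $r$ ordered labels by computing a real-valued score and comparing it with $r-1$ thresholds. The score and the thresholds are fitted to the same data, so a generalization bound must account for both. In this paper we show that the thresholds need no separate analysis: a direct argument proves the ordinal bound with the same constants as the classical bound for one fixed threshold.

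### 1.1 Previous Results

Our subject is the margin bound of Agarwal [1, Theorem 7]. In the notation of Section 2, it concerns an algorithm that returns $f_S\in\mathcal F$ and thresholds $b_S\in[-B,B]^{r-1}$, and it asserts that with probability at least $1-\delta$,

$$
L^{\rm ord}_{\mathcal D}(g_S)\le \widehat L^\gamma_S(f_S,b_S)+(r-1)\sqrt{\frac8m\left(\ln\mathcal N_\infty(\gamma/2,\mathcal F,2m)+\ln\frac{4B(r-1)}{\delta\gamma}\right)}. \tag{1}
$$

The formula tacitly requires that $B$ not be too small, since the radicand becomes negative as $B\to0$. The natural reading is that $2B/\gamma$, the number of intervals of length $\gamma$ in $[-B,B]$, is at least one or is rounded up.

The only argument for (1) that we know is the outline in [1]. It applies Bartlett's binary margin bound ([2]; [3, Theorem 10.1]) at each threshold and takes a union bound. The binary bound itself rests on a symmetrization lemma for tail probabilities, random swaps, a cover, and Hoeffding's inequality. It concerns a fixed threshold, so a further step is needed for learned ones. That step is not given in [1]. The obvious candidate, a grid on $[-B,B]$, requires a cover of $\mathcal F$ of radius smaller than $\gamma/2$ (Section 4).

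Related reductions are due to Lin & Li [4], for thresholded ensembles, and to Li & Lin [5], who treat the index of the threshold as a random variable. A bound of the form (1) for linear scores appears in Kleindessner et al. [6].

### 1.2 Our Results

After fixing notation (Section 2), we prove (1) with its last logarithm replaced by $\ln(2/\delta)$, for arbitrary real thresholds (Section 3). We then recover (1) and show that a proviso on $B$ is unavoidable there (Section 4).

The proof uses convexity in place of both the tail symmetrization lemma and the union bound over thresholds. One elementary lemma replaces both Hoeffding's inequality and the grid.

The tools are classical, and we prove what the argument needs of them. The double sample goes back to Vapnik & Chervonenkis [7], and the comparison at margin $\gamma/2$ is Bartlett's [2]. Symmetrization by Jensen's inequality and Lévy's reflection argument can be found in [8]. Sorting a sample to turn a family of thresholds into a random walk is also standard; Zou [9, Lemma B.3] gives a recent instance for one fixed score. Our averaging over thresholds is close in spirit to [5]. Our contribution is to run the walk on each element of the cover, inside a single exponential moment, so that none of the margin is spent on the thresholds.

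## 2 The Ordinal Regression Problem

Let $r\ge2$, write $[r]=\{1,\dots,r\}$, and let $\mathcal D$ be a distribution on $X\times[r]$. A *threshold vector* $b$ consists of reals $b^1\le\dots\le b^{r-1}$, and we put $b^r=\infty$. A score $f:X\to\mathbb R$ and a threshold vector define a prediction rule, whose quality is its expected absolute error:

$$
g_{f,b}(x)=\min\{j\in[r]:f(x)<b^j\},\qquad L^{\rm ord}_{\mathcal D}(g)=\mathbf E_{(x,y)\sim\mathcal D}\,|g(x)-y|.
$$

**Definition 1 (Margin loss).** Put $y^j=+1$ if $y>j$, and $y^j=-1$ otherwise. For $\gamma\ge0$, an example $z=(x,y)$ and a sample $S=(z_1,\dots,z_m)$, let

$$
\ell_\gamma(f,b,z)=\sum_{j=1}^{r-1}\mathbf I_{\{y^j(f(x)-b^j)\le\gamma\}},\qquad \widehat L^\gamma_S(f,b)=\frac1m\sum_{i=1}^m\ell_\gamma(f,b,z_i).
$$

The distance $|g_{f,b}(x)-y|$ is the number of $j$ for which exactly one of $g_{f,b}(x)>j$ and $y>j$ holds. The first of these is equivalent to $f(x)\ge b^j$, so

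$$
|g_{f,b}(x)-y|\le\ell_0(f,b,(x,y)). \tag{2}
$$

**Definition 2 (Covering number).** A set $V\subseteq\mathbb R^n$ is an *$\eta$-cover* of $\mathcal F$ on $x_1,\dots,x_n$ if for each $f\in\mathcal F$ some $v\in V$ satisfies $\max_i|f(x_i)-v_i|\le\eta$. We write $\mathcal N_\infty(\eta,\mathcal F,n)$ for the least $N$ such that every sequence of $n$ instances admits an $\eta$-cover of size at most $N$.

Requiring strict inequality, or centers from $\mathcal F$, can only increase this number, so our bound also holds under those conventions. We assume that an algorithm's outputs $(S,x)\mapsto f_S(x)$ and $S\mapsto b_S$ are measurable.

## 3 Margin Bound for Threshold-Based Algorithms

As a threshold moves along the real line, each example changes sides only once. The following lemma exploits this.

**Lemma 1.** *Let $u_1,\dots,u_m:\mathbb R\to\{-1,+1\}$ be monotone, each in either direction, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Then $W=\max_t\sum_i\sigma_iu_i(t)$ satisfies, for all $\theta>0$,*

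$$
\mathbf E\,e^{\theta W}\le2e^{2\theta^2m}.
$$

*Proof.* Negating some of the $u_i$, or permuting them, does not change the law of $W$. We may therefore take them all nondecreasing. The sets $\{u_i=1\}$ are then nested, so we may also take $u_1\ge\dots\ge u_m$. With $R_k=\sigma_1+\dots+\sigma_k$, each sum $\sum_i\sigma_iu_i(t)$ now equals $R_k+(R_k-R_m)$ for some $k$. Hence

$$
W\le M+M',\qquad M=\max_{0\le k\le m}R_k,\qquad M'=\max_{0\le k\le m}(R_k-R_m).
$$

Here $M'$ is the maximum of the walk with steps $-\sigma_m,\dots,-\sigma_1$, so it has the same law as $M$.

After the first time that $R_k\ge a$, the remaining steps have a nonnegative sum with probability at least $\frac12$. Thus $\mathbf P[M\ge a]\le2\,\mathbf P[R_m\ge a]$ for every real $a$. Using convexity, and then integrating this tail bound, we get

$$
\mathbf E\,e^{\theta W}\le\tfrac12\mathbf E\big[e^{2\theta M}+e^{2\theta M'}\big]=\mathbf E\,e^{2\theta M}\le2\,\mathbf E\,e^{2\theta R_m}=2\cosh^m(2\theta)\le2e^{2\theta^2m}.\qquad\square
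$$

**Theorem 1 (Margin bound).** *Let $\mathcal F$ be any class of real-valued functions on $X$. Suppose an algorithm maps each sample $S\in(X\times[r])^m$ to a score $f_S\in\mathcal F$ and a threshold vector $b_S\in\mathbb R^{r-1}$, and predicts with $g_S=g_{f_S,b_S}$. For every $\gamma>0$, every $0<\delta<1$ and every $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$,*

$$
L^{\rm ord}_{\mathcal D}(g_S)\le\widehat L^\gamma_S(f_S,b_S)+(r-1)\sqrt{\frac8m\left(\ln\mathcal N_\infty(\gamma/2,\mathcal F,2m)+\ln\frac2\delta\right)}.
$$

*Proof.* Let $N=\mathcal N_\infty(\gamma/2,\mathcal F,2m)$, which we may assume finite, and let

$$
\Delta=\frac{L^{\rm ord}_{\mathcal D}(g_S)-\widehat L^\gamma_S(f_S,b_S)}{r-1}.
$$

Draw $2m$ examples $z_{i,s}=(x_{i,s},y_{i,s})$ from $\mathcal D$, indexed by $i\in[m]$ and $s=\pm1$, and uniform signs $\sigma_1,\dots,\sigma_m$, all independently. Train on $S=(z_{i,-\sigma_i})_i$. The remaining examples $(z_{i,\sigma_i})_i$ form an independent sample from $\mathcal D^m$. Put

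$$
G=\frac1{r-1}\sum_{i=1}^m\Big(\ell_0(f_S,b_S,z_{i,\sigma_i})-\ell_\gamma(f_S,b_S,z_{i,-\sigma_i})\Big).
$$

By (2) we have $m\Delta\le\mathbf E[G\mid S]$, so Jensen's inequality gives, for $\theta>0$,

$$
\mathbf E\,e^{\theta m\Delta}\le\mathbf E\,e^{\theta G}. \tag{3}
$$

Now fix the $2m$ examples, leaving only $\sigma$ random, and fix a $\gamma/2$-cover $V$ of $\mathcal F$ on their instances with $|V|\le N$. For $v\in V$, $j\in[r-1]$ and $s=\pm1$, define

$$
u^{v,j}_{i,s}(t)=\begin{cases}+1,&\text{if } y^j_{i,s}(v_{i,s}-t)\le\gamma/2\\-1,&\text{otherwise,}\end{cases}
\qquad W_{v,j,s}=\max_t\sum_{i=1}^m\sigma_i\,s\,u^{v,j}_{i,s}(t).
$$

The functions $s\,u^{v,j}_{i,s}$ are monotone and do not depend on $\sigma$, so Lemma 1 applies to each $W_{v,j,s}$.

For each $\sigma$, some $v\in V$ is within $\gamma/2$ of $f_S$ at all $2m$ instances. For this $v$ and all $i,s$,

$$
\ell_0(f_S,b_S,z_{i,s})\le\sum_{j=1}^{r-1}\frac{1+u^{v,j}_{i,s}(b^j_S)}2\le\ell_\gamma(f_S,b_S,z_{i,s}).
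$$

Using the left inequality for $s=\sigma_i$ and the right one for $s=-\sigma_i$, we obtain

$$
G\le\frac1{2(r-1)}\sum_{j}\sum_{i}\sigma_i\Big(u^{v,j}_{i,+1}(b^j_S)-u^{v,j}_{i,-1}(b^j_S)\Big)\le\frac1{2(r-1)}\sum_{j,s}W_{v,j,s}.
$$

The right side is an average of $2(r-1)$ terms. We apply convexity of the exponential, and then sum over all of $V$ to remove the dependence of $v$ on $\sigma$:

$$
\mathbf E_\sigma\,e^{\theta G}\le\sum_{v\in V}\frac1{2(r-1)}\sum_{j,s}\mathbf E_\sigma\,e^{\theta W_{v,j,s}}\le2Ne^{2\theta^2m}.
$$

This holds for every choice of the $2m$ examples. By (3) and Markov's inequality with $\theta=\varepsilon/4$,

$$
\mathbf P[\Delta>\varepsilon]\le2Ne^{2\theta^2m-\theta m\varepsilon}=2Ne^{-m\varepsilon^2/8}.
$$

Taking $\varepsilon=\sqrt{(8/m)\ln(2N/\delta)}$ completes the proof. $\square$

*Example 1 (Chu–Keerthi algorithm).* The algorithm of [10] chooses a score in a reproducing kernel Hilbert space, together with a threshold vector, by minimizing

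$$
\frac1m\sum_{i=1}^m\sum_{j=1}^{r-1}\big(1-y_i^j(f(x_i)-b^j)\big)_++\lambda\|f\|_K^2.
$$

Comparison with $(f,b)=(0,0)$ gives $\|f_S\|_K^2\le(r-1)/\lambda$, so Theorem 1 applies with $\mathcal F$ equal to this ball. The analysis in [1] treats the variant with an additional penalty $\lambda\|b\|^2$, which supplies a value of $B$. Theorem 1 covers the algorithm with or without that penalty.

## 4 Comparison with Agarwal's Bound

Nothing in this section is needed for Theorem 1. We keep the notation $N=\mathcal N_\infty(\gamma/2,\mathcal F,2m)$ and put $\kappa=4B(r-1)/\gamma$, so that the last logarithm in (1) is $\ln(\kappa/\delta)$.

**Corollary 1 (Agarwal's bound).** *The bound (1) holds whenever $\kappa\ge2$, and in particular whenever $2B/\gamma\ge1$. With $2B/\gamma$ rounded up to an integer, it holds for every $B>0$.*

*Proof.* In each case the last logarithm is at least $\ln(2/\delta)$. $\square$

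Some condition of this kind is necessary, even when the radicand in (1) is positive.

*Example 2 (Failure of (1) for small $B$).* Let $r=2$, $m=1$ and $0<B\le\gamma/4$, so that $\kappa$ is any number in $(0,1]$. Let $x$ be uniform on $X=\{1,2\}$, and let $y=x$. Put $a=\gamma-B/2$ and, writing a function as its pair of values, take

$$
\mathcal F=\{(-a,0),\ (0,a),\ (-a/2,a/2)\}.
$$

The third function is within $a/2<\gamma/2$ of the other two, so $N=1$. On a training example with label 1, the algorithm returns $(-a,0)$ and the threshold $B$. On label 2, it returns $(0,a)$ and $-B$.

In both cases the training margin is $a+B>\gamma$, and the other instance is mislabeled. Thus $\widehat L^\gamma_S=0$ and $L^{\rm ord}_{\mathcal D}=\frac12$ for every sample. For $\delta=\kappa e^{-1/64}$, the right side of (1) is $\sqrt{1/8}<\frac12$.

*Remark 1.* One citation extends Corollary 1 below $\kappa=2$. Harris's inequality [11] states that $\mathbf E[UU']\le\mathbf E[U]\,\mathbf E[U']$ when $U$ is a coordinatewise nondecreasing function of independent signs and $U'$ is a coordinatewise nonincreasing one. In Lemma 1, $M$ is nondecreasing in $\sigma$ and $M'$ is nonincreasing, so

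$$
\mathbf E\,e^{\theta W}\le\big(\mathbf E\,e^{\theta M}\big)^2\le4e^{\theta^2m}.
$$

With $\theta=\varepsilon/2$, the proof of Theorem 1 then gives the deviation term $(r-1)\sqrt{(4/m)\ln(4N/\delta)}$. This implies (1), without any rounding, whenever $\kappa^2N\ge4\delta$; for instance, whenever $\kappa\ge1$ and $\delta\le\frac14$. We make no claim about the unrounded formula when $\kappa^2N<4\delta$, a range that contains Example 2.

Finally, we explain why quoting the binary margin bound does not by itself give (1). To allow a learned threshold, one would apply it to the class

$$
\mathcal F_B=\{f-t:f\in\mathcal F,\ |t|\le B\}.
$$

A grid gives $\mathcal N_\infty(\gamma/2,\mathcal F_B,2m)\le\lceil4B/\gamma\rceil\,\mathcal N_\infty(\gamma/4,\mathcal F,2m)$. The radius on the right cannot be raised to $\gamma/2$.

*Example 3 (Cost of covering the thresholds).* Let $|X|=2m$, and let $\mathcal F$ consist of all functions from $X$ to $(-\gamma/2,\gamma/2)$, so that $N=1$. Assign distinct numbers $t_A\in[-B,B]$ to the $m$-element subsets $A$ of $X$. For small $\eta>0$, let $f_A$ equal $\gamma/2-\eta$ on $A$ and $-\gamma/2+\eta$ elsewhere.

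If $t_A<t_{A'}$, then at a point of $A\setminus A'$ the functions $f_A-t_A$ and $f_{A'}-t_{A'}$ differ by $\gamma-2\eta+t_{A'}-t_A$. For small enough $\eta$, all these differences exceed $\gamma$. Hence $\mathcal N_\infty(\gamma/2,\mathcal F_B,2m)\ge\binom{2m}m$, and the binary bound for $\mathcal F_B$ is vacuous. Theorem 1 gives the deviation term $(r-1)\sqrt{(8/m)\ln(2/\delta)}$ for the same problem.

## 5 Conclusion

The margin bound for ordinal regression follows from a double sample, a cover, convexity, and the reflection argument for a simple random walk. The range of the thresholds plays no role, and their number enters only through the factor $r-1$, which is the range of the loss. We have not tried to optimize the constant 8. Remark 1 shows that it can be lowered at the price of a larger constant inside the logarithm.

## References

1. Agarwal, S.: Generalization bounds for some ordinal regression algorithms. In: Proceedings of the 19th International Conference on Algorithmic Learning Theory (2008)
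2. Bartlett, P.L.: The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network. IEEE Transactions on Information Theory **44**(2) (1998) 525–536
3. Anthony, M., Bartlett, P.L.: Neural Network Learning: Theoretical Foundations. Cambridge University Press (1999)
4. Lin, H.T., Li, L.: Large-margin thresholded ensembles for ordinal regression: Theory and practice. In: Proceedings of the 17th International Conference on Algorithmic Learning Theory (2006)
5. Li, L., Lin, H.T.: Ordinal regression by extended binary classification. In: Advances in Neural Information Processing Systems 19, MIT Press (2007)
6. Kleindessner, M., Samadi, S., Zafar, M.B., Kenthapadi, K., Russell, C.: Pairwise fairness for ordinal regression. In: Proceedings of the 25th International Conference on Artificial Intelligence and Statistics (2022)
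7. Vapnik, V.N., Chervonenkis, A.Y.: On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications **16**(2) (1971) 264–280
8. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
9. Zou, L.Y.: The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946 (2026)
10. Chu, W., Keerthi, S.S.: Support vector ordinal regression. Neural Computation **19**(3) (2007) 792–815
11. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society **56** (1960) 13–20
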